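# Equilibria for optimal visiting problems of a crowd with local congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an optimal visiting game, each agent of a crowd has to pass close to several targets, and a switching label records the targets it has already dealt with. We prove that the deterministic game with local congestion has an equilibrium, in any dimension and for any number of targets. The agents control their velocity at a cost of quadratic growth. Their congestion cost is a positive, label-dependent weight times a partial derivative of a nondecreasing, convex, superlinear function of the densities, which may grow arbitrarily fast. The game need be neither monotone nor potential. The equilibrium yields a weak solution of Hamilton–Jacobi quasi-variational inequalities coupled, through the optimal feedback, with continuity equations with sinks and sources. Agents that have finished may leave, or may stay at rest and obstruct the others, provided that their own weight is positive. An example with a nonlocal switching cost shows that existence can fail when this weight is zero.

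## 1. Introduction

This paper concerns a crowd whose members have to pass near targets $\mathcal T_1,\dots,\mathcal T_N$ while avoiding each other. The position of an agent does not reveal which targets it has visited. Bagagiolo, Festa and Marzufero [3] therefore add to the state a label $p\in\{0,1\}^N$, which the agent may switch at a cost depending on its distance from the targets it discards. The visit ends at the label $\bar p=(1,\dots,1)$.

For a crowd, one expects value functions $V_p$ and densities $\mu_p$ satisfying

$$
\begin{cases}
\max\{V_p-\psi_p,\ -\partial_tV_p+H^p(x,t,D_xV_p)-\kappa_pP_p\}=0, & p\neq\bar p,\\[1mm]
\partial_t\mu_p+\operatorname{div}(\mu_pb_p)=\sum_{p'}\sigma_{p'p}-\sum_{p'}\sigma_{pp'} .
\end{cases}
\tag{1.1}
$$

Here $\psi_p=\min_{p'}(C_{pp'}+V_{p'})$ is the switching operator. The field $b_p=-D_\xi H^p(x,t,D_xV_p)$ is the optimal feedback, and $b_{\bar p}=0$. The measure $\sigma_{pp'}$ is the mass passing from $p$ to $p'$, a sink for one label and a source for the other. Finally, $P_p=\partial_pF(\mu(x,t))$ is a local congestion price and $\kappa_p$ is the weight that the label $p$ gives to it.

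The analysis in [3] covers one continuity equation, with a prescribed sink, a Lipschitz field and a Lipschitz arrival time. The existence of an equilibrium for the coupled system is left there as the main open question. It is supported by simulations with $P_p=\exp(\sum_{p'}\mu_{p'})$, in which the agents that have finished remain at rest, contribute to the congestion and pay nothing.

A toy example shows why the usual theory of local couplings does not apply. Take one target, zero switching cost and density $1$ on the torus. Put $\rho=\mu_0+2\mu_1$, so that an agent at rest takes twice the room of an active one. Active agents pay $|y'|^2/2+\rho$ per unit time, and agents at rest pay $\rho/2+3/4$. If nobody stops before the final time, these rates are $1$ and $5/4$, and nobody wishes to stop. If everybody stops at once, they are $2$ and $7/4$, and everybody wishes to stop. Thus there are two equilibria, although all agents dislike congestion. The coupling is neither monotone in the sense of Lasry and Lions [15] nor the derivative of a potential. Dividing the cost of each label by its weight, in the spirit of Rosen [19], does not help, because it changes the switching decisions.

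Our results, under the hypotheses (H1)–(H4) of Section 2, are the following.

* The game has a Nash equilibrium (Theorem 3.1). There is no smallness assumption and no upper bound on the growth of $F$. The weights may depend on label, position and time. The running and switching costs may also depend nonlocally on the crowd, in any continuous way.
* This equilibrium gives a weak solution of (1.1), including the feedback law and the location of the sinks (Theorem 4.2).
* If the finished agents stay, the weight $\kappa_{\bar p}$ may be any positive number, but it cannot in general be zero. For $\kappa_{\bar p}=0$ we give a game with linear congestion and a nonlocal switching cost that has no equilibrium (Theorem 5.1).

As in the simulations of [3], velocities are not bounded. The exact case simulated there, with $\kappa_{\bar p}=0$ and purely local data, remains open. For it we solve the system up to an arbitrarily small error in the single condition $V_{\bar p}=0$ (Proposition 5.2).

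The main point is a compactness argument. An optimizing agent cannot gain by shifting a piece of its path by a small random vector. Hence, along a sequence of approximate games, it pays asymptotically at most the weak limit of the prices. This holds agent by agent and, while the agent is active, instant by instant. So we can remove the weights *after* the switching decisions have been made. The convexity of $F$ then excludes oscillations of the prices, as in Minty's method [18].

Random shifts of paths were used by Ambrosio and Figalli [1] for the Euler equations, and by Cardaliaguet, Mészáros and Santambrogio [11] for mean-field games. There they give the optimality of individual paths for the minimizer of a convex problem. Here no such problem is available, and we use the shifts to obtain compactness.

For first-order games with local coupling and no switching, weak solutions were obtained by convex duality by Cardaliaguet [9] and by Cardaliaguet and Graber [10]. Recently, Gomes and Üçer [14] treated non-potential games under monotonicity and power growth. The closest result with switching is due to Gomes and Patrizi [13]. It concerns a stationary system in which each label pays a logarithm, or a restricted power, of its own density. Mixed and relaxed solutions of optimal stopping games for diffusions were developed in [6, 7, 12]. Visiting games on networks are studied in [2, 4], rank-based switching games in [16], and a variational game with free final time and pairwise interactions in [17]. We know of no earlier existence theorem for the time-dependent system (1.1) with local coupling.

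Section 2 sets up the game. Section 3 proves that an equilibrium exists, and Section 4 derives the differential system. Section 5 deals with finished agents that pay nothing.

## 2. The optimal visiting problem for a crowd

### 2.1. Strategies and costs

Let $\Omega$ be $\mathbb R^d$ or $\mathbb T^d$, and let $\Omega_T=\Omega\times[0,T]$. Let $\mathcal I$ be a finite set of labels with a final label $\bar p$. From $p$ one may switch to the labels in a set $\mathcal I_p\subset\mathcal I\setminus\{p\}$. We assume that $\mathcal I_{\bar p}=\emptyset$ and that $\bar p\in\mathcal I_p$ for $p\ne\bar p$. In the visiting problem, $\mathcal I=\{0,1\}^N$ and $\mathcal I_p=\{p'\ge p,\ p'\neq p\}$.

A *strategy* is a string $u=(y;\,p_0,\dots,p_n;\,t_1,\dots,t_n)$ with

$$
p_0\ne\bar p,\qquad p_i\in\mathcal I_{p_{i-1}},\qquad p_n=\bar p,\qquad 0\le t_1\le\dots\le t_n\le T,
$$

where $y\in C([0,T],\Omega)$ is constant on $[t_n,T]$. We put $\tau=t_n$, $t_0=0$ and $t_{n+1}=+\infty$. The current label is $q(t)=p_i$ for $t_i\le t<t_{i+1}$.

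The set $\mathcal U$ of strategies is a Polish space: it is a disjoint union, over the sequences of labels, of closed subsets of $C([0,T],\Omega)\times\mathbb R^n$. Define

$$
E(u)=n+\int_0^T|y'|^2dt,
$$

with $E=+\infty$ if $y\notin H^1$. The sets $\{E\le M,\ y(0)\in K\}$ are compact when $K$ is compact.

The initial densities $m^{\rm in}_p\ge 0$ are bounded and compactly supported, with $m^{\rm in}_{\bar p}=0$. A *plan* is a finite measure $Q$ on $\mathcal U$ such that $\int E\,dQ<\infty$ and $(y(0),p_0)$ has distribution $m^{\rm in}$. Its *occupation measures* are

$$
\mu_p(t)=y(t)\#\big(Q|_{\{q(t)=p\}}\big).
$$

We also write $\mu_p$ for the measure $\mu_p(t)\,dt$ on $\Omega_T$, and for its density when it has one.

Let $\mathcal I'$ be the set of labels that contribute to the congestion. We take $\mathcal I'=\mathcal I$ if the finished agents stay, and $\mathcal I'=\mathcal I\setminus\{\bar p\}$ if they leave.

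The running costs $L_p[\mu](x,t,v)$ and the switching costs $C_{pp'}[\mu](x,t)$ may depend on the whole family $\mu=(\mu_p)$ of measures on $\Omega_T$. We assume the following, with a constant $\Lambda\geq1$ and a modulus of continuity $\omega(r)\ge\min\{r,1\}$ that do not depend on $\mu$.

**(H1)** $L_p[\mu]$ is nonnegative, strictly convex in $v$, and satisfies $|v|^2/\Lambda-\Lambda\le L_p[\mu]\le\Lambda(1+|v|^2)$. Moreover $0\le C_{pp'}[\mu]\le\Lambda$. If the admissible switches contain a cycle, then also $C_{pp'}[\mu]\ge1/\Lambda$.

**(H2)** $L_p[\mu]/(1+|v|^2)$ and $C_{pp'}[\mu]$ have modulus $\omega$ in $(x,t)$. If $\mu^k\to\mu$ narrowly, these functions converge, uniformly in $v$ and locally uniformly in $(x,t)$.

**(H3)** $F\in C^1([0,\infty[^{\mathcal I'})$ is convex, $F(0)=0$, $\partial_pF\ge0$ for all $p\in\mathcal I'$, and $F(m)/|m|\to\infty$ as $|m|\to\infty$.

**(H4)** The weights $\kappa_p:\Omega_T\to[1/\Lambda,\Lambda]$ have modulus $\omega$.

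If $\bar p\notin\mathcal I'$, the price of $\bar p$ is set equal to zero throughout, and $\kappa_{\bar p}$ plays no role. The congestion of [3] corresponds to $F(m)=\exp(\sum_pm_p)-1$. Distances from the targets, truncated if $\Omega=\mathbb R^d$, are admissible switching costs. A discount factor can be absorbed in the data.

The cost of a strategy, apart from local congestion, is

$$
B(u;\mu)=\int_0^TL_{q(t)}[\mu](y,t,y')\,dt+\sum_{i=1}^nC_{p_{i-1}p_i}[\mu](y(t_i),t_i).
$$

We write $c$ for constants that depend only on the data. By (H1),

$$
E/c-c\le B\le cE. \tag{2.1}
$$

Let $\zeta:[0,T]\to[0,1]$ be Lipschitz and constant on $[\tau,T]$. We denote by $u+\zeta z$ the strategy with path $y+\zeta z$ and the same switches as $u$. Convexity and quadratic growth give $|L_p(x,t,v+v')-L_p(x,t,v)|\le c|v'|(1+|v|+|v'|)$. Hence

$$
|B(u+\zeta z;\mu)-B(u;\mu)|\le c_\zeta\,\omega(|z|)E(u),\qquad |z|\le1. \tag{2.2}
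$$

By (2.1), (H2) and Tonelli's semicontinuity theorem on each interval $]t_i,t_{i+1}[$, the function $B$ is jointly lower semicontinuous in $(u,\mu)$.

For $P\ge0$, let $F^*(P)=\sup_{m\ge0}\{m\cdot P-F(m)\}$, which is finite and nonnegative. Then

$$
m\cdot P\le F(m)+F^*(P),\qquad\text{with equality if }P=DF(m). \tag{2.3}
$$

Choosing $m$ along a coordinate axis, we get for every $M>0$

$$
P_p\le c_M+F^*(P)/M. \tag{2.4}
$$

We shall also use that

$$
(m-m')\cdot(DF(m)-DF(m'))\ge0,\qquad\text{with equality only if }DF(m)=DF(m'). \tag{2.5}
$$

Indeed, in case of equality $m'$ minimizes $F(a)-DF(m)\cdot a$ over $a\ge0$. This gives $DF(m')\ge DF(m)$ componentwise, and the roles of $m$ and $m'$ can be exchanged.

### 2.2. Equilibria

Given $\mu$ and prices $P$, the natural total cost is

$$
J(u)=B(u;\mu)+\int_0^T(\kappa_{q(t)}P_{q(t)})(y(t),t)\,dt .
$$

The prices are only defined almost everywhere, so this formula does not determine the cost of a single deviation. Fix a smooth, even probability density $\eta$ supported in the unit ball. Let $\eta_r=r^{-d}\eta(\cdot/r)$ and $\eta_0=\delta_0$. Convolutions always act on $x$ alone. We set

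$$
J_r(u)=B(u;\mu)+\int_0^T\big((\kappa_{q(t)}P_{q(t)})*\eta_r\big)(y(t),t)\,dt,\qquad \hat J(u)=\liminf_{r\to0}J_r(u).
$$

The cost $\hat J$ is defined for every strategy and does not depend on the representative of $P$. It equals $J$ when $P$ is continuous.

**Definition 2.1.** A plan $Q$ is an *equilibrium* if:

1. the measures $\mu_p$, $p\in\mathcal I'$, have densities, and $\mu\cdot DF(\mu)\in L^1(\Omega_T)$;
2. with $P=DF(\mu)$, $Q$-almost every $u$ minimizes $\hat J$ among *all* strategies with the same initial state $(y(0),p_0)$.

The next lemma shows that $\hat J$ is the cost the crowd really pays.

**Lemma 2.2.** *Let $\nu,P\ge0$ be vector-valued functions with $F(\nu),F^*(P)\in L^1(\Omega_T)$.*

*(i) For every measurable $\zeta:[0,T]\to[0,1]$ and every $p\in\mathcal I'$,*

$$
\lim_{r\to0}\iint\nu_p\,\big|(\kappa_pP_p)*\eta_{r\zeta(t)}-\kappa_pP_p\big|\,dx\,dt=0 .
$$

*(ii) If $\nu$ is the occupation density of a plan $Q'$, then $J_r\to J$ in $L^1(Q')$, and $\hat J=J$ holds $Q'$-a.e.*

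*Proof.* By (2.4), $P$ is locally integrable. For a.e. $t$, the functions $x\mapsto\nu_p(x,t)(\kappa_pP_p)(x+z,t)$ converge locally in measure as $z\to0$. They are dominated by $\Lambda\big(F(\nu(x,t))+F^*(P(x+z,t))\big)$, which converges in $L^1(\Omega)$. So they converge in $L^1(\Omega)$. Averaging in $z$ and using dominated convergence in $t$ gives (i).

By (i), $J_r\to J$ in $L^1(Q')$. Passing to an a.e. convergent subsequence gives $\hat J\le J$ a.e. For $Q'$-a.e. $u$ and a.e. $t$, the point $y(t)$ is a Lebesgue point of $(\kappa_{q(t)}P_{q(t)})(\cdot,t)$. Fatou's lemma then gives $\hat J\ge J$. ∎

## 3. Optimal visiting for a crowd: existence of an equilibrium

**Theorem 3.1.** *Under (H1)–(H4), the game has an equilibrium. More precisely, every sequence $Q^k$ of equilibria of the nonlocal games of §3.1 has a subsequence that converges narrowly to an equilibrium $Q$. Along it, the prices converge to $DF(\mu)$ strongly in $L^1_{\rm loc}(\Omega_T)$.*

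Here and below, "loc" refers to the sets $K\times[0,T]$ with $K$ compact.

### 3.1. A nonlocal relaxation of the problem

For an integer $k\ge1$ and a plan $Q$ with occupation measures $\mu$, put

$$
m_p=\mu_p*\eta_{1/k}\quad(p\in\mathcal I'),\qquad P=DF(m),\qquad \Pi_p=(\kappa_pP_p)*\eta_{1/k},
$$

$$
J^k(u;Q)=B(u;\mu)+\int_0^T\Pi_{q(t)}(y(t),t)\,dt .
$$

An equilibrium of the $k$-th game is a plan $Q^k$ concentrated on strategies that minimize $J^k(\cdot;Q^k)$ for their initial state. We denote the corresponding objects by $\mu^k,m^k,P^k,\Pi^k$.

**Lemma 3.2.** *The $k$-th game has an equilibrium. Every such equilibrium satisfies*

$$
\int E\,dQ^k+\iint\big(F(m^k)+F^*(P^k)\big)=\int E\,dQ^k+\iint m^k\cdot P^k\le c. \tag{3.1}
$$

*Proof.* We use the usual fixed point argument on measures on paths; compare [8]. For fixed $k$, the functions $\Pi_p$ are bounded and Lipschitz in $x$, uniformly in $Q$. Compare any strategy with the one that switches to $\bar p$ at time $0$. By (2.1), minimizers exist and lie in a compact set $\mathcal U_k=\{E\le M_k,\ y(0)\in\bigcup_p\operatorname{supp}m_p^{\rm in}\}$ that does not depend on $Q$. The plans concentrated on $\mathcal U_k$ form a nonempty compact convex set.

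If such plans $Q_j$ converge to $Q$, their occupation measures converge narrowly at every time $t$ that is a switching time with $Q$-measure zero. This excludes only countably many $t$. By (H2) and dominated convergence, $J^k(\cdot;Q_j)\to J^k(\cdot;Q)$ uniformly on $\mathcal U_k$. Also, $J^k(\cdot;Q)$ is lower semicontinuous.

Therefore the map $Q\mapsto\arg\min_{Q'}\int J^k(\cdot;Q)\,dQ'$ has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem gives a fixed point. Comparing it with a Borel selection of minimizers shows that it is concentrated on minimizers.

For the estimate, compare again with switching to $\bar p$ at time $0$. Using (2.1) and the evenness of $\eta$,

$$
\frac1c\int E\,dQ^k+\frac1\Lambda\iint m^k\cdot P^k\le c+\Lambda\iint P^k_{\bar p}\sum_pm_p^{\rm in}*\eta_{1/k}.
$$

The initial densities are bounded with compact support. By (2.3), the last term is therefore at most $c+\frac1{2\Lambda}\iint F^*(P^k)$, and it can be absorbed. ∎

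By (3.1), (H3), (2.4) and the theorems of Prokhorov and Dunford–Pettis, we can pass to a subsequence with the following properties.

* $Q^k$ converges narrowly to a plan $Q$, with occupation measures $\mu$. Moreover $\mu^k\to\mu$ narrowly, and $m^k_p\rightharpoonup\mu_p$ in $L^1(\Omega_T)$ for $p\in\mathcal I'$.
* $P^k\rightharpoonup P$ and $\Pi_p^k\rightharpoonup\kappa_pP_p$ in $L^1_{\rm loc}$, for some $P\ge0$. By convexity, $\iint\big(F(\mu)+F^*(P)\big)\le c$.
* With $e^k(t)=\int m^k\cdot P^k\,dx$, the measures $e^k(t)\,dt$ converge narrowly to a finite measure $\mathfrak e$ on $[0,T]$.

It also follows from (2.4) and (3.1) that

$$
\iint\phi^kP_p^k\to\iint\phi P_p\quad\text{whenever }\phi^k\to\phi\text{ in }L^1(\Omega_T)\text{ and }\sup_k\|\phi^k\|_\infty<\infty. \tag{3.2}
$$

We do not know yet that $P=DF(\mu)$.

### 3.2. Compactness of the prices

For an integer $M\geq1$, define the truncated congestion rate of a strategy by

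$$
\pi^k_M(t,u)=\Big(\big(\kappa_{q(t)}\min\{P^k_{q(t)},M\}\big)*\eta_{1/k}\Big)(y(t),t)\in[0,\Lambda M].
$$

Along a further subsequence, for every $M$, the measures $\pi_M^k\,dt\,dQ^k$ converge narrowly on $[0,T]\times\mathcal U$. Their limit has the form $\pi_M\,dt\,dQ$ with $0\le\pi_M\le\Lambda M$. We compare $\pi_M$ with

$$
\pi(t,u)=(\kappa_{q(t)}P_{q(t)})(y(t),t),
$$

which belongs to $L^1(dt\,dQ)$ by (2.3).

**Lemma 3.3.** *For every $M$ and $Q$-a.e. $u$,*

$$
\pi_M(t,u)\le\pi(t,u)\ \text{ for a.e. }t<\tau,\qquad\qquad\int_\tau^T\pi_M\,dt\le\int_\tau^T\pi\,dt .
$$

*Proof.* **Step 1: shifting a piece of a path.** Fix $0<s<s'<T$ that are not atoms of $\mathfrak e$. Let $w:\mathcal U\to[0,1]$ be continuous and vanish on $\{\tau\le s'\}$. We treat the following two choices together:

$$
I=[s,s'],\quad\zeta(t)=\tfrac1T\big(\min\{t-s,\,s'-t\}\big)_+ ;\qquad\quad I=[s,T],\quad\zeta(t)=\tfrac1T\min\{(t-s)_+,\,s'-s\}.
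$$

If $\tau>s'$, then $u+\zeta z$ is a strategy with the same initial state as $u$, and it coincides with $u$ outside $I$. So $J^k(u;Q^k)\le J^k(u+\zeta z;Q^k)$ for $Q^k$-a.e. such $u$ and all $z$.

Integrate this inequality against $\eta_\varepsilon(z)\,dz\;w\,dQ^k$, with $0<\varepsilon\le1$. Let $\nu^k$ and $\nu$ be the occupation measures of $wQ^k$ and $wQ$. By (2.2) and (3.1),

$$
\int\!\!\int_Iw\,\pi_M^k\,dt\,dQ^k\le\int_I\sum_{p\in\mathcal I'}\int\kappa_pP_p^k\;\big(\nu_p^k(t)*\eta_{1/k}*\eta_{\varepsilon\zeta(t)}\big)\,dx\,dt+c_\zeta\,\omega(\varepsilon). \tag{3.3}
$$

Fix $\beta>0$ and split $I$ into two parts.

On $\{\zeta>\beta\}$, the functions in brackets are uniformly bounded. They converge in $L^1$ to $\nu_p(t)*\eta_{\varepsilon\zeta(t)}$, because $\nu^k_p(t)\to\nu_p(t)$ narrowly for a.e. $t$. So (3.2) applies.

On $I\cap\{\zeta\le\beta\}$, we use $\nu_p^k*\eta_{1/k}\le m_p^k$. By (2.3), $\int P^k(x,t)\cdot m^k(x-z,t)\,dx\le e^k(t)$ for every $z$. The upper limit of this part is therefore at most $\Lambda\,\mathfrak e(I\cap\{\zeta\le\beta\})$. This tends to $0$ with $\beta$, because $s$ and $s'$ are not atoms.

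Letting $k\to\infty$ and then $\beta\to0$ in (3.3), we obtain

$$
\int\!\!\int_Iw\,\pi_M\,dt\,dQ\le\int_I\sum_{p\in\mathcal I'}\int\nu_p\,\big((\kappa_pP_p)*\eta_{\varepsilon\zeta(t)}\big)\,dx\,dt+c_\zeta\,\omega(\varepsilon).
$$

Since $\nu_p\le\mu_p$, Lemma 2.2(i) shows that the right-hand side tends to $\int\int_Iw\,\pi\,dt\,dQ$ as $\varepsilon\to0$.

The function $w$ was arbitrary. Let $s,s'$ run through a countable dense set of non-atoms. For $Q$-a.e. $u$, and all such $s<s'<\tau$, we get

$$
\int_s^{s'}(\pi_M-\pi)\,dt\le0,\qquad\int_s^T(\pi_M-\pi)\,dt\le0 .
$$

The first family of inequalities gives the first claim, by Lebesgue differentiation. If $\tau>0$, the second claim follows by letting $s\uparrow\tau$.

**Step 2: agents that stop at time zero.** These agents have no path to shift, so we let them postpone their last switch.

For any $u$, let $u^\circ$ be the strategy with the same labels, the constant path $y(0)$, and all switches at time $0$. For small $\delta>0$ and $|z|\le\delta$, let $u^{\delta,z}$ be obtained from $u^\circ$ by moving the last switch to time $\delta$ and using the path $y(0)+\min\{t/\delta,1\}z$. By (H1) and (H2),

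$$
B(u^{\delta,z};\mu^k)\le B(u^\circ;\mu^k)+c\,\omega(2\delta).
$$

Let $w:\mathcal U\to[0,1]$ be continuous and supported on the strategies with one given sequence of labels. Integrate $J^k(u;Q^k)\le J^k(u^{\delta,z};Q^k)$ against $\eta_\delta(z)\,dz\;w\,dQ^k$.

The measures $\lambda^k=y(0)\#(wQ^k)$ are bounded by $\sum_pm_p^{\rm in}$. Hence the congestion paid by the deviating agents during $[0,\delta]$ is at most $c\int_0^\delta\int_K|P^k|$, for a fixed compact set $K$. By (2.4) and (3.1), this tends to $0$ with $\delta$, uniformly in $k$. During $[\delta,T]$ they pay

$$
\int_\delta^T\!\!\int\kappa_{\bar p}P^k_{\bar p}\,(\lambda^k*\eta_{1/k}*\eta_\delta)\,dx\,dt,
$$

and (3.2) applies to this term. Let $k\to\infty$, using the lower semicontinuity of $B$ on the left, and then let $\delta\to0$. We find

$$
\int w\Big(B(u;\mu)+\int_0^T\pi_M\,dt\Big)dQ\le\int w\Big(B(u^\circ;\mu)+\int_0^T(\kappa_{\bar p}P_{\bar p})(y(0),t)\,dt\Big)dQ .
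$$

Since $w$ is arbitrary, the inequality between the brackets holds $Q$-a.e. On $\{\tau=0\}$ we have $u=u^\circ$, and it reduces to the second claim. ∎

**Proposition 3.4.** *We have $P=DF(\mu)$, and $P^k\to P$ strongly in $L^1_{\rm loc}$.*

*Proof.* Consider the bounded positive function

$$
\theta(t,u)=\frac{\kappa_{\bar p}(y(t),t)}{\kappa_{q(t)}(y(t),t)} .
$$

It equals $1$ for $t\ge\tau$, where Lemma 3.3 only gives an integrated inequality. Therefore

$$
\iint\theta\,\pi_M\,dt\,dQ\le\iint\theta\,\pi\,dt\,dQ=\iint\kappa_{\bar p}\;\mu\cdot P\,dx\,dt .
$$

The function $\theta$ is continuous at $(t,u)$ unless $t$ is a switching time of $u$, and these pairs form a $dt\,dQ$-null set. So the left-hand side is the limit of $\iint\theta\,\pi_M^k\,dt\,dQ^k$. By (H4), $\theta\pi_M^k$ differs from $\big((\kappa_{\bar p}\min\{P^k_{q(t)},M\})*\eta_{1/k}\big)(y(t),t)$ by at most $cM\omega(1/k)$. Hence

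$$
\lim_{k\to\infty}\iint\kappa_{\bar p}\sum_{p\in\mathcal I'}m_p^k\min\{P_p^k,M\}\le\iint\kappa_{\bar p}\;\mu\cdot P. \tag{3.4}
$$

All the labels now carry the same weight.

We use the fundamental theorem on Young measures [5]. Along a subsequence, there are probability measures $\mathcal Y_{x,t}$ on $[0,\infty[^{\mathcal I'}$ such that $g(m^k)\rightharpoonup\langle\mathcal Y,g\rangle$ in $L^1_{\rm loc}$ for every continuous $g$ for which $g(m^k)$ is locally equi-integrable. In particular, $\langle\mathcal Y,m\rangle=\mu$ and $\langle\mathcal Y,DF\rangle=P$.

Apply this to the integrand in (3.4), and let $M\to\infty$ by monotone convergence. We get

$$
\iint\kappa_{\bar p}\big(\langle\mathcal Y,m\cdot DF(m)\rangle-\mu\cdot P\big)\le0 .
$$

The bracket equals $\langle\mathcal Y,(m-\mu)\cdot(DF(m)-DF(\mu))\rangle$. By (2.5), for a.e. $(x,t)$ we have $DF(m)=DF(\mu(x,t))$ for $\mathcal Y_{x,t}$-a.e. $m$. Taking $g=\min\{|DF-a|,1\}$ for $a$ in a countable dense set, we see that $P^k\to DF(\mu)$ locally in measure. Local equi-integrability gives the convergence in $L^1_{\rm loc}$. ∎

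### 3.3. Passage to the limit

*Proof of Theorem 3.1.* By Proposition 3.4 and (2.3), $\mu\cdot DF(\mu)$ is integrable. It remains to prove optimality.

For each $M$, the functions $\min\{P_p^k,M\}$ converge boundedly and locally in measure, while $m_p^k\rightharpoonup\mu_p$ in $L^1$. Letting $M\to\infty$, and using the lower semicontinuity of $B$, we obtain

$$
\int J\,dQ\le\liminf_{k\to\infty}\int J^k(\cdot;Q^k)\,dQ^k. \tag{3.5}
$$

Let $V_p^k(x,t)$ be the value function, on $[t,T]$, of an agent that starts from $(x,p)$ and faces the costs of $J^k(\cdot;Q^k)$. For $p=\bar p$, the only option is to rest. Translating almost optimal strategies shows that $V_p^k$ is continuous in $x$. Switching to $\bar p$ at once gives

$$
0\le V_p^k(x,t)\le c+\int_0^T\Pi^k_{\bar p}(x,s)\,ds. \tag{3.6}
$$

So the functions $V_p^k(\cdot,t)$ are locally equi-integrable, uniformly in $k$ and $t$. We may assume that $V_p^k(\cdot,0)\rightharpoonup V_p(\cdot,0)$ in $L^1_{\rm loc}(\Omega)$. Since $Q^k$ is an equilibrium, (3.5) becomes

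$$
\int J\,dQ\le\sum_p\int V_p(x,0)\,m_p^{\rm in}(x)\,dx. \tag{3.7}
$$

Now let $u$ be any strategy that starts from $(x,p)$ and has $E(u)<\infty$. Its translate $u+z$ starts from $(x+z,p)$, so $V_p^k(x+z,0)\le J^k(u+z;Q^k)$. Average against $\eta_r(z)\,dz$, with $r\le1$, and let $k\to\infty$. After averaging, the $\Pi^k_{p'}$ are integrated against fixed bounded functions with compact support. By (H2) and (2.2),

$$
\big(V_p(\cdot,0)*\eta_r\big)(x)\le J_r(u)+c\,\omega(r)E(u).
$$

Consequently, at every Lebesgue point $x$ of $V_p(\cdot,0)$,

$$
V_p(x,0)\le\hat J(u)\qquad\text{for all strategies }u\text{ starting from }(x,p). \tag{3.8}
$$

By Lemma 2.2(ii), $\hat J=J$ holds $Q$-a.e. Comparing (3.7) with (3.8), we conclude that

$$
\hat J(u)=J(u)=V_{p_0}(y(0),0)\qquad\text{for $Q$-a.e. }u. \tag{3.9}
$$

By (3.8) and (3.9), $Q$ is an equilibrium. ∎

The toy example of the Introduction satisfies (H1)–(H4), with $F=\rho^2/2$, $\kappa_0=1$ and $\kappa_1=1/4$. So the prices need not be unique. They are unique when the Lasry–Lions argument applies.

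**Proposition 3.5.** *Assume in addition that $L_p$ and $C_{pp'}$ do not depend on $\mu$, and that $\kappa_p=\kappa$ for all $p\in\mathcal I'$. Then all equilibria have the same prices $DF(\mu)$.*

*Proof.* Let $Q,Q'$ be equilibria, with densities $\mu,\mu'$ and prices $P,P'$. Couple the two plans through their common initial distribution. By optimality and Lemma 2.2(ii),

$$
\int B\,dQ+\iint\kappa\,\mu\cdot P\le\int B\,dQ'+\iint\kappa\,\mu'\cdot P,
$$

and all terms are finite. Adding the symmetric inequality gives $\iint\kappa\,(\mu-\mu')\cdot(P-P')\le0$. We conclude by (2.5). ∎

**Remark 3.6.** Suppose that $F$ is a strictly convex function of the total density $\sum_{p\in\mathcal I'}\mu_p$, as in [3]. Then the total densities converge strongly in Theorem 3.1, and the total density is unique in Proposition 3.5. We make no such claim for the individual $\mu_p$.

## 4. A differential characterization of the equilibrium

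We drop $[\mu]$ from the notation and set

$$
H^p(x,t,\xi)=\sup_v\{-\xi\cdot v-L_p(x,t,v)\},\qquad\psi_p=\min_{p'\in\mathcal I_p}(C_{pp'}+V_{p'}).
$$

By (H1), the supremum is attained only at $v=-D_\xi H^p(x,t,\xi)$, and $H^p\ge|\xi|^2/(4\Lambda)-\Lambda$. We write $\dot V_p$ for the density of the absolutely continuous part of the measure $\partial_tV_p$.

The next definition combines the weak solutions of [9, 14] with the switching measures of [13]. As in those papers, the Hamilton–Jacobi equation is required to be an equality only where agents are present.

**Definition 4.1.** A *weak solution* of (1.1) consists of finite nonnegative measures $\mu_p,\sigma_{pp'}$ on $\Omega_T$ and of functions $V_p$, with $V_p(\cdot,t)\in L^1_{\rm loc}(\Omega)$ for every $t$, having the following properties.

1. The $\mu_p$, $p\in\mathcal I'$, have densities, and $P=DF(\mu)$ satisfies $\mu\cdot P\in L^1$. Moreover,
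$$V_{\bar p}(x,t)=\int_t^T\big(L_{\bar p}(x,s,0)+(\kappa_{\bar p}P_{\bar p})(x,s)\big)ds .$$

2. For $p\ne\bar p$, we have $V_p\in BV_{\rm loc}$ and $D_xV_p\in L^2_{\rm loc}$. The map $t\mapsto V_p(\cdot,t)+\int_0^t(L_p(\cdot,s,0)+\kappa_pP_p)\,ds$ is nondecreasing on $[0,T]$. For every $t$ we have $V_p(\cdot,t)\le\psi_p(\cdot,t)$, with equality at $t=T$. Finally,
$$
\begin{aligned}
-\partial_tV_p+H^p(x,t,D_xV_p)&\le\kappa_pP_p&&\text{in the sense of distributions},\\
-\dot V_p+H^p(x,t,D_xV_p)&=\kappa_pP_p&&\text{a.e. on }\{\mu_p>0\}.
\end{aligned}
$$

3. Let $b_p=-D_\xi H^p(x,t,D_xV_p)$ for $p\neq\bar p$, and $b_{\bar p}=0$. Then $b_p\in L^2(\mu_p)$ and
$$
\int(\partial_t\phi+b_p\cdot D_x\phi)\,d\mu_p+\int\phi(\cdot,0)\,m_p^{\rm in}=\sum_{p'\in\mathcal I_p}\int\phi\,d\sigma_{pp'}-\sum_{p':\,p\in\mathcal I_{p'}}\int\phi\,d\sigma_{p'p}
$$
for all $\phi\in C^1_c(\Omega_T)$, where we require $\phi(\cdot,T)=0$ if $p=\bar p$.

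4. Switches take place on the contact sets. That is, the nonnegative functions $S_{pp'}=C_{pp'}+V_{p'}-V_p$ satisfy $\int S_{pp'}*\eta_r\,d\sigma_{pp'}\to0$ as $r\to0$.

5. The energy identity holds:
$$
\sum_p\int V_p(\cdot,0)\,m_p^{\rm in}=\sum_p\int\big(L_p(x,t,b_p)+\kappa_pP_p\big)d\mu_p+\sum_{p,p'}\int C_{pp'}\,d\sigma_{pp'} .
$$

If $V_p$ and $V_{p'}$ are continuous, condition 4 says exactly that $\sigma_{pp'}$ is supported in $\{V_p=C_{pp'}+V_{p'}\}$.

**Theorem 4.2.** *Under (H1)–(H4), system (1.1) has a weak solution. Its $\mu_p$ are the occupation measures of the equilibrium $Q$ of Theorem 3.1, and $Q$-a.e. agent follows the feedback: $y'(t)=b_{q(t)}(y(t),t)$ for a.e. $t$.*

*Proof.* **Step 1: the inequalities.** Let $p\ne\bar p$, $v\in\mathbb R^d$ and $t<s$. Moving with velocity $v$ during $[t,s]$ gives

$$
V_p^k(x,t)\le V_p^k(x+(s-t)v,s)+\int_t^s\big(L_p[\mu^k](\cdot,\cdot,v)+\Pi^k_p\big)(x+(s'-t)v,s')\,ds'. \tag{4.1}
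$$

For $v=0$, this is the monotonicity in time required in condition 2. Apply Helly's theorem after testing with a countable dense family of nonnegative functions in $C_c(\Omega)$, and use (3.6). We obtain a subsequence such that $V_p^k(\cdot,t)\rightharpoonup V_p(\cdot,t)$ in $L^1_{\rm loc}(\Omega)$ for every $t$. We choose jointly Borel representatives.

The monotonicity, the formula for $V_{\bar p}$ and the inequalities $V_p^k\le C_{pp'}[\mu^k]+V_{p'}^k$ pass to the limit. At $t=T$, the function $V_p^k$ is a minimum of finitely many sums of switching costs. It converges locally uniformly, and so $V_p(\cdot,T)=\psi_p(\cdot,T)$.

Test (4.1) with a nonnegative function, divide by $s-t$, and let first $s-t\to0$ and then $k\to\infty$. We get

$$
\partial_tV_p+v\cdot D_xV_p+L_p(x,t,v)+\kappa_pP_p\ge0\qquad\text{in distributions, for every }v. \tag{4.2}
$$

The left-hand side is thus a nonnegative measure. It is finite on the sets $K\times\,]0,T[$, because $V_p(\cdot,t)$ is bounded in $L^1_{\rm loc}(\Omega)$. Taking $v=0$ and the coordinate vectors shows that $V_p\in BV_{\rm loc}$.

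The singular parts satisfy $\partial_t^sV_p+v\cdot D_x^sV_p\ge0$ for all $v$. Hence $D_x^sV_p=0$ and $\partial_t^sV_p\ge0$. For the absolutely continuous parts, take $v$ rational and use continuity in $v$. For a.e. $(x,t)$ and all $v$,

$$
R_p(x,t,v):=\dot V_p+v\cdot D_xV_p+L_p(x,t,v)+\kappa_pP_p\ge0 .
$$

Minimizing in $v$ gives $H^p(x,t,D_xV_p)\le\dot V_p+\kappa_pP_p$. This proves the distributional inequality in condition 2, and also that $D_xV_p\in L^2_{\rm loc}$.

**Step 2: the inequality along a strategy.** Put $W_p=V_p*\eta_r$. For $p\ne\bar p$, $y\in H^1$ and $0\le s\le s'\le T$, we claim that

$$
W_p(y(s'),s')-W_p(y(s),s)\ge\int_s^{s'}\big(\dot V_p*\eta_r+y'\cdot D_xW_p\big)(y(t),t)\,dt. \tag{4.3}
$$

Take a partition of $[s,s']$, and split each increment into an increment in time and one in space. By the monotonicity in condition 2, the increment in time at a fixed $x$ is at least the integral of $(\dot V_p*\eta_r)(x,\cdot)$. By the same monotonicity, $t\mapsto V_p(\cdot,t)\in L^1_{\rm loc}$ is continuous outside a countable set. Hence so is the locally bounded function $D_xW_p=V_p*D\eta_r$. Letting the mesh tend to zero, dominated convergence gives (4.3).

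Let $E(u)<\infty$. Apply (4.3) on each interval $[t_{i-1},t_i]$, and add the jumps of $W_{q(t)}$ at the switches. Using the formula for $V_{\bar p}$, we obtain

$$
\begin{aligned}
\int J(u+z)\,\eta_r(z)\,dz-W_{p_0}(y(0),0)\ \ge\ &\int_0^\tau\big(R_{q(t)}(\cdot,t,y'(t))*\eta_r\big)(y(t))\,dt\\
&+\sum_{i=1}^n\big(S_{p_{i-1}p_i}*\eta_r\big)(y(t_i),t_i).
\end{aligned}\tag{4.4}
$$

All terms on the right are nonnegative.

**Step 3: the equalities.** Integrate (4.4) with respect to $Q$. By (2.2), Lemma 2.2(ii) and (3.9), the integral of the left-hand side tends to zero as $r\to0$. Define the switching measures by

$$
\int\phi\,d\sigma_{pp'}=\int\sum_{i:\ (p_{i-1},p_i)=(p,p')}\phi(y(t_i),t_i)\,dQ .
$$

They are finite because $\int E\,dQ<\infty$. The last term of (4.4) now gives condition 4.

For $p\ne\bar p$ the measure $\mu_p$ is absolutely continuous. So, for $dt\,dQ$-a.e. $(t,u)$ with $t<\tau$, the point $y(t)$ is a Lebesgue point of $\dot V_{q(t)}$, $D_xV_{q(t)}$ and $P_{q(t)}$ at time $t$. Fatou's lemma in (4.4) gives

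$$
R_{q(t)}(y(t),t,y'(t))=0 .
$$

Thus $y'(t)$ minimizes $R_{q(t)}(y(t),t,\cdot)$, and the minimum is zero. The first fact is the feedback law $y'=b_{q(t)}(y,t)$. The second is the equality in condition 2.

In particular, $b_p\in L^2(\mu_p)$. Condition 3 follows by integrating $\frac d{dt}\phi(y(t),t)$ over the intervals on which the label is $p$, and then with respect to $Q$. Condition 5 is the integral of (3.9). ∎

**Remark 4.3.** In [3], a sink absorbs all the mass that reaches it. In (1.1) the sinks must be allowed to absorb only a part of it, as Bertucci [6] observed for diffusions. Take $\Omega=\mathbb T^d$, one target, $T=1$ and initial density $1$, and let the finished agents leave. Choose

$$
L_p=|v|^2/2,\qquad\kappa_0=1,\qquad F=\mu_0^2/2,\qquad C_{01}(t)=\int_t^1(1-s/2)\,ds .
$$

Then $\mu_0=1-t/2$, with all agents motionless, is an equilibrium, because every stopping time has the same cost. By Proposition 3.5, it is the only equilibrium density. The value function is $C_{01}$, so the contact set is all of $\Omega_T$. Nevertheless, half of the crowd remains until time $T$.

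## 5. Finished agents that pay nothing

We now let the finished agents stay, and set $\kappa_{\bar p}=0$ and $L_{\bar p}(x,t,0)=0$. Then $V_{\bar p}\equiv0$, as in the simulations of [3]. Definition 2.1 still makes sense, but the weight $\theta$ used in Proposition 3.4 vanishes. The next result shows that this is a real obstruction.

**Theorem 5.1.** *There is a visiting game with $\Omega=\mathbb R$, $N=2$, $\mathcal I'=\mathcal I$,*

$$
F(m)=\tfrac12\Big(\sum_pm_p\Big)^2,\qquad\kappa_p=1\ \ (p\ne\bar p),\qquad\kappa_{\bar p}=0,\qquad L_{\bar p}(x,t,0)=0,
$$

*that satisfies (H1)–(H3) and has no equilibrium. The only nonlocal term is one switching cost, which depends on the total mass of one $\mu_p$. There is no equilibrium even if the $\mu_p$ are allowed to be singular measures.*

The price is the total distribution $\rho=\sum_p\mu_p$, so $J_r$ and $\hat J$ are defined for measures too. In the example, one group of agents stops in fine stripes exactly when a second group is inactive. The second group is active exactly when it can use the gaps between the stripes.

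*Proof.* Let $T=1$, $\mathsf a=(1,0)$, $\mathsf b=(0,1)$ and $\varepsilon=1/200$. The nonzero initial densities are

$$
m^{\rm in}_{\mathsf a}=\varepsilon\mathbf 1_{[0,1]},\qquad m^{\rm in}_{\mathsf b}=\mathbf 1_{[-2,3]} .
$$

The label $(0,0)$ is never occupied, and we give it zero switching costs. Take $L_{\mathsf b}=v^2/2+1$, and $L_p=v^2/2$ for the other labels.

Let $h$ be the $1$-periodic continuous function that equals $0$ on $[0,\frac14]$, equals $1$ on $[\frac12,\frac34]$, and is affine on the two remaining intervals. Set

$$
\lambda=\lambda[\mu]=\Big(\frac\varepsilon{10}-\mu_{\mathsf a}(\Omega_T)\Big)_+,\qquad C_{\mathsf a\bar p}=\frac{1-t}2,\qquad C_{\mathsf b\bar p}[\mu]=2000\,\lambda\,h(x/\lambda),
$$

with $C_{\mathsf b\bar p}=0$ if $\lambda=0$. We have $\lambda\le1/2000$. The last cost is at most $2000\lambda\le1$, is $8000$-Lipschitz in $x$, and is locally uniformly continuous with respect to $\lambda$. So (H1)–(H3) hold.

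Suppose that $Q$ is an equilibrium. Let $Q_{\mathsf a}$ and $Q_{\mathsf b}$ be its restrictions to the two initial labels. Then $\mu_{\mathsf a}(\Omega_T)=\int\tau\,dQ_{\mathsf a}$, and likewise for $\mathsf b$.

**Case 1: $\lambda=0$.** A $\mathsf b$-agent pays at least $\tau$, and it pays $0$ by stopping at once. So all these agents stop at time $0$, and $\rho(t)\ge\mathbf 1_{[-2,3]}$ for all $t$.

An $\mathsf a$-agent pays $1/2$ by stopping at once. An optimal one therefore has $\int|y'|^2\le1$ and stays in $[-1,2]$. It then pays at least $\tau+(1-\tau)/2$, which forces $\tau=0$. Hence $\mu_{\mathsf a}=0$ and $\lambda=\varepsilon/10$, a contradiction.

**Case 2: $\lambda>0$.** A $\mathsf b$-agent starting at $x=j\lambda+\xi$, with $j\in\mathbb Z$ and $0\le\xi<\lambda$, may follow

$$
y(t)=j\lambda+\xi\Big(1-\frac{3t}{4\lambda}\Big),\qquad0\le t\le\lambda,
$$

and then stop at zero switching cost. Call this strategy $u_x$. We have $B(u_x;\mu)\le2\lambda$.

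If all the $\mathsf b$-agents used $u_x$, their density would be at most $4$ during $[0,\lambda]$. The measure $\rho(t)$ has mass less than $6$. Therefore $\int J_r(u_x)\,m_{\mathsf b}^{\rm in}\,dx\le10\lambda+24\lambda$ for every $r$. By optimality and Fatou's lemma,

$$
\int\big(\tau+2000\,\lambda\,h(y(\tau)/\lambda)\big)\,dQ_{\mathsf b}\le34\lambda. \tag{5.1}
$$

Let $G=\{x\in[0,1]:h(x/\lambda)=1\}$. This set is compact, and $|G|\ge(1-\lambda)/4\ge1/5$. We count separately the active $\mathsf b$-agents, the stopped $\mathsf b$-agents and the $\mathsf a$-agents. By (5.1),

$$
\int_0^1\rho(t)(G)\,dt\le34\lambda+\frac{34}{2000}+\varepsilon\le0.039 .
$$

An $\mathsf a$-agent starting in $G$ may stay still until time $1$ and then switch for free. Optimality, Fatou's lemma and the compactness of $G$ give

$$
\int_{\{y(0)\in G\}}\frac{1-\tau}2\,dQ_{\mathsf a}\le\liminf_{r\to0}\ \varepsilon\int_0^1\!\!\int_G\rho(t)*\eta_r\,dx\,dt\le0.039\,\varepsilon .
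$$

It follows that $\mu_{\mathsf a}(\Omega_T)\ge\varepsilon(|G|-0.078)>\varepsilon/10$. Hence $\lambda=0$, again a contradiction. ∎

By Theorem 3.1, the same game has an equilibrium for every constant $\kappa_{\bar p}>0$. More generally, the case of zero weight can always be solved approximately, in the following sense.

**Proposition 5.2.** *Let $\mathcal I'=\mathcal I$ and $L_{\bar p}(x,t,0)=0$, and assume (H1)–(H3). For $0<\delta\le1$, take $\kappa_{\bar p}=\delta$ and $\kappa_p=1$ for $p\ne\bar p$. Let $V_p^\delta$ be the value functions given by Theorem 4.2. Then, for every compact $K\subset\Omega$,*

$$
\lim_{\delta\to0}\ \sup_{t\in[0,T]}\int_K|V^\delta_{\bar p}(x,t)|\,dx=0 .
$$

*All the conditions of Definition 4.1 other than the formula for $V_{\bar p}$ and the energy identity are the same as for $\kappa_{\bar p}=0$.*

*Proof.* Compare the equilibrium with the plan that switches to $\bar p$ at time $0$. By Lemma 2.2(ii) and (2.3), with $c$ independent of $\delta$,

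$$
\delta\iint\mu\cdot P\le\int J\,dQ\le c+\delta\iint P_{\bar p}\sum_pm_p^{\rm in}\le c+\frac\delta2\iint F^*(P).
$$

Since $F^*(P)\le\mu\cdot P$, we get $\delta\iint F^*(P)\le c$. Now $0\le V^\delta_{\bar p}\le\delta\int_0^TP_{\bar p}\,ds$. By (2.4), its integral over $K$ is at most $\delta c_MT|K|+c/M$. Let $\delta\to0$ and then $M\to\infty$. The last assertion holds because $\kappa_{\bar p}$ appears nowhere else in Definition 4.1. ∎

## 6. Conclusion

Under (H1)–(H4), the visiting game with local congestion has an equilibrium, and the system of quasi-variational inequalities and continuity equations with sinks and sources has a weak solution. No regularity of the feedback, of the switching sets or of the arrival times is needed. Instead of monotonicity of the game, the proof uses a pointwise convexity, together with the requirement that every agent who causes congestion also pays for it. Theorem 5.1 shows that this requirement cannot be dropped in the class considered here.

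Three questions remain. The first is whether an exact equilibrium exists for $\kappa_{\bar p}=0$ when all the data are local. By Theorem 5.1, a proof could not extend to all continuous nonlocal switching costs. The other two concern bounded velocities and the obligation to touch the targets exactly. In both cases, the shifted paths of Lemma 3.3 need no longer be admissible.
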